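# The Constraint Matrices for Which Distributed Asynchronous Relaxation Converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and El Baz proved that dual relaxation for strictly convex network flow converges under arbitrary communication delays when the optimal prices are unique. We determine all constraint matrices of full row rank for which this theorem holds, under the same assumptions on the costs. They are the networks with gains of either sign that have no cycle of length at least three and gain exactly −1. For every other matrix, no continuous memoryless price rule is always convergent if each processor knows only its own supply. Recognizing the class is coNP-complete. We also determine the matrices for which their bound on limit points remains valid when the dual optimal set is only assumed nonempty and compact.

## 1. Introduction

Let $E$ be a real $n\times m$ matrix of rank $n$ with nonzero columns $e_a$, and let $b\in R^n$. We study the monotropic program

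$$\text{minimize } \sum_a g_a(f_a)\qquad\text{subject to } Ef=b. \tag{1}$$

The rows of $E$ are called *nodes*, the columns *arcs*, and the numbers $b_i$ *supplies*. If $E_{ia}\ne0$, we say that $i$ is an *end* of $a$, or that $a$ is *at* $i$. Distinct ends of an arc are *neighbors*. As in [1], each cost $g_a:R\to(-\infty,\infty]$ has two properties:

a) It is lower semicontinuous, and strictly convex on its effective domain.

b) Its conjugate $g_a^*$ is finite everywhere.

Then $h_a=\nabla g_a^*$ exists and is continuous and nondecreasing [2]. The effective domain may be a single point. In particular, an arc can be *closed* by fixing its flow at zero, which gives $h_a=0$.

The dual problem is to minimize $q(p)=\sum_a g_a^*(e_a\cdot p)-b\cdot p$ over price vectors $p\in R^n$. We call $e_a\cdot p$ the *tension* of $a$, and we have

$$\partial_i q(p)=\sum_a E_{ia}h_a(e_a\cdot p)-b_i. \tag{2}$$

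Let $P^*$ be the dual optimal set. If it is nonempty, (1) has a unique solution $f^*$, and complementary slackness [3] gives

$$P^*=\{p\mid e_a\cdot p\in I_a\ \ \forall a\},\qquad I_a=\{t\mid h_a(t)=f_a^*\}. \tag{3}$$

Each $I_a$ is a closed interval.

In the asynchronous relaxation method (ARM), node $i$ repeatedly minimizes $q$ over $p_i$, using possibly outdated prices of its neighbors. Bertsekas and El Baz [1] treated the case where $E$ is the incidence matrix of a graph with one row deleted. For $P^*$ nonempty and compact, they showed that the prices approach the smallest box containing $P^*$. Hence the ARM converges when $P^*$ is a single point.

Their proof uses monotonicity of the relaxation mappings. They credit Tseng with the extension to networks with positive gains, and with the fact [4] that monotonicity holds for no larger class of monotropic programs. This marks the limit of their argument. We ask where the conclusions themselves cease to hold.

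An arc with exactly two ends $i,j$ has *gain* $-E_{ja}/E_{ia}$ when traversed from $i$ to $j$. A *cycle* of length $r\ge2$ passes through $r$ distinct nodes along $r$ distinct two-ended arcs. Its gain is the product of the gains encountered, and reversing the direction inverts it. We use three increasingly strong conditions.

**(C1)** Every arc has at most two ends.

**(C2)** (C1) holds, and no cycle of length at least three has gain $-1$.

**(C3)** (C1) holds, and no cycle of length at least three has negative gain.

Propositions 5 and 6 give the following equivalences. Each property is required for all costs and supplies for which $P^*$ is nonempty and compact.

| Property of the ARM | Equivalent condition |
|---|---|
| In every bounded run, $\frac12(\liminf p+\limsup p)\in P^*$ | (C1) |
| Every run is bounded | (C2) |
| If $P^*=\{p^*\}$, every run converges to $p^*$ | (C2) |
| Every run is bounded, with limit points in the smallest box containing $P^*$ | (C3) |

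Thus the convergence theorem of [1] holds for generic gains of arbitrary sign. The box theorem, apart from an exception for parallel arcs, stops where monotonicity does.

When (C2) fails, no continuous memoryless price rule that is ignorant of the other nodes' supplies can restore convergence for all data. Deciding (C2) is coNP-complete (Proposition 7). For an individual problem with (C1) and unique optimal prices, Proposition 3 gives an exact criterion for convergence.

The standard sufficient conditions for asynchronous convergence are monotonicity, contraction in a weighted maximum norm, and nonlinear forms of diagonal dominance [5], [6], [7]. Later work on convex optimization also assumes diagonal dominance [8], [9]. Our closing example satisfies (C2), although its relaxation mapping is neither monotone nor nonexpansive in any weighted maximum norm. Tseng, Bertsekas, and Tsitsiklis [10] remove the uniqueness assumption for ordinary networks, but require bounded delays and damping.

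The closest earlier results concern quadratic $q$. Chazan and Miranker [11] gave an exact spectral criterion for linear asynchronous iterations, and its necessity part is refined in [12]. The link between (C1) and weak scaled diagonal dominance of $EE^T$ is due to Boman et al. [13]. Ruozzi and Tatikonda [14] characterize scaled diagonal dominance through double covers. These results do not settle the nonlinear case, where $q$ may have flat regions and no common scaling need exist.

We borrow three devices. The doubling of variables in Section 2 is that of Hochbaum et al. [15]. The implication graph in Proposition 2 is adapted from 2-satisfiability [16]. The comparison of problems that a node cannot distinguish, in Proposition 4, follows the reasoning of Hart and Mas-Colell [17] on uncoupled dynamics.

Vector inequalities and upper and lower limits are taken coordinate by coordinate. We freely multiply rows and columns of $E$ by nonzero numbers. This only rescales prices and flows, and it preserves cycle gains. By scaling rows, all arcs of any given forest can be made to have gain 1.

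## 2. Structure of Asynchronous Runs

**Assumption 1:** The set $P^*$ is nonempty and compact.

Under this assumption $q$ has compact level sets [2]. Hence the set $R_i(p)$ of minimizers of $q$ along the $i$th coordinate from $p$ is a nonempty compact interval.

Node $i$ stores a vector $p(i)$, whose initial value is arbitrary. Its $i$th coordinate is the node's own price $p_i$, and among the other coordinates only those of neighbors matter. A *run* is a sequence of events of two kinds:

(1) A *computation* at $i$ replaces $p_i$ by an element of $R_i(p(i))$.

(2) A *transmission* from $j$ to $i$ copies $p_j$ into the $j$th coordinate of $p(i)$.

All runs are required to satisfy the following.

**Assumption 2:** Each node computes infinitely often and transmits infinitely often to each neighbor.

Such runs are allowed in the model of [1], so our counterexamples apply there. Our positive results use only three facts: each node computes infinitely often; computations use initial values or earlier prices; and for each time $s$, all sufficiently late computations use prices held after $s$. They therefore also hold when events take time, as in [1], and when messages arrive out of order, as in [5].

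Assume (C1) for the rest of this section. A *signed node* is a pair $\lambda=(i,\sigma)$ with $\sigma=\pm1$. We write $-\lambda=(i,-\sigma)$, and $x_\lambda=\sigma x_i$ for $x\in R^n$. A box $B=\{x\mid l\le x\le u\}$ is encoded by the vector $z\in R^{2n}$ with

$$z_{(i,+)}=u_i,\qquad z_{(i,-)}=-l_i.$$

Its faces are $B_\lambda=\{x\in B\mid x_\lambda=z_\lambda\}$.

We form a matrix $\hat E$ with one row for each signed node and two columns, called *lifts*, for each arc $a$.

- If $a$ has ends $i,j$, take the two pairs $(\sigma,\tau)$ for which $\sigma E_{ia}$ and $\tau E_{ja}$ have opposite signs. Each pair gives a lift with these two entries in rows $(i,\sigma)$ and $(j,\tau)$.
- If $a$ has the single end $i$, each $\sigma$ gives a lift with the entry $\sigma E_{ia}$ in row $(i,\sigma)$.

Thus $(i,\sigma)$ is an end of exactly one lift of each arc at $i$. For a lift $\varepsilon$ of $a$, put $h_\varepsilon=h_a$, and define

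$$t_\varepsilon(z)=\sum_\lambda \hat E_{\lambda\varepsilon}z_\lambda,\qquad D_\lambda(z)=\sum_\varepsilon \hat E_{\lambda\varepsilon}h_\varepsilon(t_\varepsilon(z)).$$

Let $\lambda=(i,\sigma)$ and $x\in B_\lambda$, and let $\varepsilon$ be the lift at $\lambda$ of an arc $a$ at $i$. Then

$$\sigma E_{ia}h_a(e_a\cdot x)\ \ge\ \sigma E_{ia}h_a(t_\varepsilon(z)). \tag{4}$$

Indeed, for a one-ended arc the two arguments agree. Otherwise, if $\mu=(j,\tau)$ is the other end of $\varepsilon$, then $e_a\cdot x-t_\varepsilon(z)=\tau E_{ja}(x_\mu-z_\mu)$, which is zero or has the sign of $\sigma E_{ia}$. Summing (4) over the arcs at $i$ gives

$$x\in B_\lambda,\quad \partial_iq(x)=0\quad\Longrightarrow\quad D_\lambda(z)\le\sigma b_i. \tag{5}$$

**Proposition 1:** Let (C1) and Assumption 1 hold. For a bounded run, let $l=\liminf p$ and $u=\limsup p$, and let $z$ encode the box $B$ with these bounds. Then:

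a) The midpoint $c=(l+u)/2$ belongs to $P^*$.

b) $t_\varepsilon(z)\in I_a$ for both lifts $\varepsilon$ of each arc $a$.

c) Each face $B_\lambda$, $\lambda=(i,\sigma)$, contains a point $x^\lambda$ with $e_a\cdot x^\lambda\in I_a$ for all arcs $a$ at $i$.

**Proof:** Choose a sequence of computations at $i$ along which $\sigma p_i\to z_\lambda$. Each supplies a zero of $\partial_iq$, formed from its result and the neighbors' prices it used. Give the irrelevant coordinates their values in $l$. These vectors have a limit point $x^\lambda\in B_\lambda$, and $\partial_iq(x^\lambda)=0$ by continuity. So (5) applies to every face.

Put $w_{(i,\sigma)}=u_i-l_i\ge0$. For the lifts $\varepsilon,\varepsilon'$ of $a$, write $t_a=t_\varepsilon(z)$ and $t_a'=t_{\varepsilon'}(z)$. Since $\hat E_{-\lambda,\varepsilon'}=-\hat E_{\lambda\varepsilon}$, we have

$$t_a+t_a'=2e_a\cdot c,\qquad t_a-t_a'=t_\varepsilon(w)=-t_{\varepsilon'}(w).$$

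Multiply the inequalities (5) by $w_\lambda$ and add. The supplies cancel, leaving

$$\sum_a (t_a-t_a')\big(h_a(t_a)-h_a(t_a')\big)=\sum_\lambda w_\lambda D_\lambda(z)\le0.$$

Every term on the left is nonnegative, so all vanish. Hence $h_a(t_a)$, $h_a(t_a')$, and $h_a(e_a\cdot c)$ have a common value $f_a$.

Now (5) reads $\sigma(Ef)_i\le\sigma b_i$ for both signs, so $Ef=b$. Thus $\nabla q(c)=0$ and $f=f^*$, which proves a) and b). Equality in (5) forces equality in each inequality (4), which proves c). Q.E.D.

The lifts of an arc with positive gain, or with one end, have tensions $e_a\cdot u$ and $e_a\cdot l$. In the setting of [1], part b) therefore shows that *both $l$ and $u$ are optimal*, even when the run oscillates. This sharpens Proposition 3 of that paper.

We next identify the obstruction to convergence. Call a connected subgraph *resonant* if:

- it has no one-ended arc;
- each of its cycles has gain $\pm1$;
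- it has a cycle of gain $-1$, but no such cycle of length two.

Condition (C2) excludes resonant subgraphs.

**Proposition 2:** Let (C1) hold. For each arc let $K_a$ be one of $\{0\}$, $[0,\infty)$, $(-\infty,0]$, $R$, and suppose that the only solution of

$$e_a\cdot d\in K_a\qquad\forall a \tag{6}$$

is $d=0$. Let a nonzero $z\ge0$ encode a box $B$. Suppose that whenever $z_\lambda>0$, $\lambda=(i,\sigma)$, the face $B_\lambda$ contains a point satisfying the conditions (6) for all arcs at $i$. Then the graph formed by the arcs with $K_a\neq R$ has a resonant component.

**Proof:** Write (6) as a system of homogeneous inequalities. An inequality from a one-ended arc has the form $d_\lambda\le0$, and we then call $\lambda$ *blocked*. An inequality from a two-ended arc has the equivalent forms

$$|E_{ia}|d_\lambda\le|E_{ja}|d_\mu,\qquad |E_{ja}|d_{-\mu}\le|E_{ia}|d_{-\lambda}, \tag{7}$$

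where $\lambda$ and $\mu$ are signed copies of $i$ and $j$. For it we draw the arrow $\lambda\to\mu$ and the mirror arrow $-\mu\to-\lambda$.

Let $L=\{\lambda\mid z_\lambda>0\}$. The hypothesis on the faces gives three facts.

(i) No member of $L$ is blocked.

(ii) Every arrow $\lambda\to\mu$ satisfies $|E_{ia}|z_\lambda\le|E_{ja}|z_\mu$. In particular, no arrow leaves $L$.

(iii) There is no path $\lambda\to\mu\to-\lambda$ with $\lambda\in L$.

For (iii), note that both arrows would come from arcs at $i$. The given point $x\in B_\lambda$ would then satisfy in turn $x_\lambda>0$, $x_\mu>0$, and $x_{-\lambda}>0$, which is impossible.

Let $S$ be a minimal nonempty subset of $L$ that no arrow leaves. By minimality $S$ is strongly connected, and by the mirror symmetry so is $-S$.

Suppose that $S$ and $-S$ are disjoint. Define $d\ne0$ by $d_\lambda=z_\lambda$ for $\lambda\in S$, and $d_i=0$ at the remaining nodes. Then $d_\lambda\le0$ for all $\lambda\notin S$, including all blocked $\lambda$. Inequality (7) follows from (ii) if $\lambda\in S$ or $-\mu\in S$. Otherwise it holds because $d_\lambda\le0\le d_\mu$. So $d$ solves (6), a contradiction.

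Therefore $S$ meets $-S$. Since no arrow leaves $S$, we get $S=-S$. Let $V$ be the underlying set of nodes. An arc with $K_a\ne R$ at a node $i\in V$ either blocks a signed copy of $i$ or gives an arrow out of one. Hence it has two ends, both in $V$. Thus $V$ is the node set of a component without one-ended arcs.

For $\lambda\in S$ put $r_\lambda=z_\lambda/z_{-\lambda}$. Multiplying (ii) for an arrow $\lambda\to\mu$ by (ii) for its mirror gives $r_\lambda\le r_\mu$. So $r$ is constant on $S$, and the constant is 1 because $r_{-\lambda}=1/r_\lambda$. Write $v_i=z_{(i,+)}=z_{(i,-)}$. The same two inequalities now give $|E_{ia}|v_i=|E_{ja}|v_j$ on every arc of the component, so its cycles have gain $\pm1$.

If all these gains were 1, there would be a nonzero $d$ supported on $V$ with zero tension on every arc of the component. It would solve (6). Hence some cycle has gain $-1$.

Finally, an arrow $(i,\sigma)\to(j,\tau)$ comes from an arc whose gain has sign $\sigma\tau$. Suppose two parallel arcs of the component have gains of opposite sign, and the first gives $\lambda\to\mu$ and $-\mu\to-\lambda$. The second then gives either $\mu\to-\lambda$ or $-\lambda\to\mu$. We obtain the path $\lambda\to\mu\to-\lambda$ or the path $-\mu\to-\lambda\to\mu$, contrary to (iii). Q.E.D.

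## 3. Convergence Analysis for a Given Problem

Most of our nonconvergent runs use one periodic schedule, determined by a set $\Pi$ of pairs of neighbors. In each *sweep* the nodes compute in the order $1,\dots,n$. A pair $i<j$ in $\Pi$ exchanges prices immediately after $i$ computes. All other pairs of neighbors exchange prices at the end of the sweep.

Let $p^k$ be the vector of prices computed in sweep $k$. Choose $p^{-1}$ and $p^0$, and initialize the stored vectors as if sweeps $-1$ and $0$ had taken place. In sweep $k\ge1$, the price of neighbor $j$ used by node $i$ is

$$\begin{cases}p_j^{k}&\text{if }\{i,j\}\in\Pi,\ j<i,\\ p_j^{k-2}&\text{if }\{i,j\}\in\Pi,\ j>i,\\ p_j^{k-1}&\text{if }\{i,j\}\notin\Pi.\end{cases} \tag{8}$$

If prices alternate in sign, a node thus sees its partners in $\Pi$ in phase and its other neighbors out of phase.

When $P^*=\{p^*\}$, call an arc *tight* if $e_a\cdot p^*$ is not interior to $I_a$.

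**Proposition 3:** Let (C1) and Assumption 1 hold.

a) If (C2) holds, every run of the ARM is bounded.

b) If $P^*=\{p^*\}$, then every run converges to $p^*$ if and only if the graph of tight arcs has no resonant component.

**Proof:** Fix $p^*\in P^*$. Measure prices from $p^*$, replace $h_a(t)$ by $h_a(t+e_a\cdot p^*)-f_a^*$, and replace $b$ by 0. This preserves (2). We may therefore assume that $p^*=0$ and $b=0$, that $h_a(0)=0$, and that $I_a$ is the zero set of $h_a$. In particular $th_a(t)\ge0$, with equality only if $h_a(t)=0$.

a) We show, without using (C2), that an unbounded run yields the hypotheses of Proposition 2 with $K_a$ the recession cone of $I_a$. For these cones, (6) has only the zero solution because $P^*$ is compact.

Let $z^k$ encode the smallest box $B^k$ containing the origin, the initial stored vectors, and all price vectors up to event $k$. Then $\|z^k\|\to\infty$. Along a subsequence, $z^k/\|z^k\|$ tends to a nonzero $z\ge0$. Let $L$ be the support of $z$, and take $k$ large in this subsequence.

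For $\lambda=(i,\sigma)\in L$, the bound $z^k_\lambda$ is attained by a computed price. Hence $B^k_\lambda$ contains a zero $x^{k\lambda}$ of $\partial_iq$, and $D_\lambda(z^k)\le0$ by (5). It follows that

$$\sum_\varepsilon t_\varepsilon(z)\,h_\varepsilon(t_\varepsilon(z^k))=\sum_{\lambda\in L}z_\lambda D_\lambda(z^k)\le0.$$

If $t_\varepsilon(z)\ne0$, then $t_\varepsilon(z^k)$ has the same sign. All terms on the left are therefore nonnegative, and $h_\varepsilon(t_\varepsilon(z^k))=0$ whenever $t_\varepsilon(z)\ne0$. This covers every lift with exactly one end in $L$. Consequently

$$\sum_{\varepsilon\text{ with two ends in }L}t_\varepsilon(z^k)\,h_\varepsilon(t_\varepsilon(z^k))=\sum_{\lambda\in L}z^k_\lambda D_\lambda(z^k)\le0,$$

so $h_\varepsilon(t_\varepsilon(z^k))=0$ for these lifts as well.

By (4), the terms $\sigma E_{ia}h_a(e_a\cdot x^{k\lambda})$ are now all nonnegative. Their sum is zero, so $e_a\cdot x^{k\lambda}\in I_a$ for every arc at $i$. Any limit point of $x^{k\lambda}/\|z^k\|$ is then a face point of the kind required in Proposition 2. That proposition gives a resonant subgraph, which is impossible under (C2).

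b) Now let $K_a$ be the cone generated by $I_a$. Then $K_a\ne R$ exactly for the tight arcs. A small positive multiple of any solution of (6) lies in $P^*$, so (6) has only the zero solution.

Suppose that a run does not converge to 0. If it is unbounded, the construction in a) gives the hypotheses of Proposition 2, since the present cones contain the recession cones. If it is bounded, its limiting box has midpoint 0 by Proposition 1a) and is not a single point. Proposition 1c) then gives those hypotheses. In both cases the graph of tight arcs has a resonant component.

Conversely, let $V$ be the node set of a resonant component. Scale the rows so that its arcs have gains $\pm1$. Parallel arcs of the component then have equal gains. Let $\Pi$ consist of the pairs joined by its arcs of gain 1. Put $p_i^k=(-1)^k\delta$ on $V$ and $p_i^k=0$ elsewhere.

By (8), a node that adopts the price $p_i^k$ in sweep $k$ sees zero tension on each of its tight arcs. For small $\delta>0$, it sees a tension in $I_a$ on each of its other arcs. Its partial derivative therefore vanishes. So these prices form a run of the ARM, and they do not converge. Q.E.D.

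## 4. Characterization of the Constraint Matrices

We first show that the failures cannot be repaired by a different continuous update. A *local rule* for $E$ assigns to each node $i$, each list of costs $g$, and each scalar $\beta$ a continuous function $F_i^{g,\beta}$ of $p_i$ and the neighbors' prices. A computation at $i$ now sets

$$p_i:=F_i^{g,b_i}(p(i)).$$

A node may thus know $E$ and all the costs. Only the supplies of the other nodes are hidden from it. Damped relaxation and gradient steps are examples, with constant stepsizes tuned in any way to $E$ and $g$. The rule is *valid* if, whenever $P^*=\{p^*\}$, all its runs converge to $p^*$.

**Proposition 4:** Fix costs for which $q(p)=\frac12p^THp-b\cdot p$ with $H$ positive definite. Let $M$ have zero diagonal and off-diagonal entries $|H_{ij}|/H_{ii}$, and let $\rho$ be its spectral radius. If $\rho\ge1$, then $E$ has no valid local rule. If $\rho>1$, the ARM has an unbounded run for $b=0$.

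**Proof:** Suppose that a valid rule exists, and omit $g$ from the notation. Any $p$ is the optimum for $b=Hp$. Passing to the limit in a run for these supplies gives

$$F_j^{(Hp)_j}(p)=p_j\qquad\forall j,\ \forall p. \tag{9}$$

Write $F_i=F_i^0$. We claim that $F_i(p)\ne p_i$ whenever $(Hp)_i\ne0$. Otherwise take $b_i=0$ and $b_j=(Hp)_j$ for $j\ne i$, and let all nodes initially store $p$. By (9), the run would remain at the nonoptimal point $p$.

By continuity, $F_i(p)-p_i$ therefore has constant sign on each halfspace $U_\sigma=\{p\mid\sigma(Hp)_i>0\}$. We show that this sign is $-\sigma$.

Suppose it is $\sigma$. If $p(i)\in U_\sigma$ and node $i$ computes repeatedly without receiving messages, then $p(i)$ stays in $U_\sigma$ and $\sigma p_i$ increases. It tends to infinity, since a finite limit would be a fixed point in $U_\sigma$. Starting with $p(i)\in U_\sigma$ and $b=0$, repeat the following steps:

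1. Every node other than $i$ computes once, and every transmission not addressed to $i$ is made.
2. Node $i$ computes until $\sigma p_i$ has risen by at least 1 and the vector of actual prices lies in $U_\sigma$.
3. All neighbors transmit to $i$.

This run satisfies Assumption 2 and is unbounded, contradicting validity.

Keep $b=0$, and let $r_i=-\sum_{j\ne i}H_{ij}p_j(i)/H_{ii}$ be the exact relaxation value. We have shown that a computation with $p_i\ne r_i$ moves $p_i$ strictly in the direction of $r_i$. Consequently, for either sign $\sigma$ and any $\eta>0$, some finite positive number of consecutive computations achieves

$$\sigma p_i\ge\sigma r_i-\eta. \tag{10}$$

Otherwise the iterates after the first would converge monotonically to a fixed point different from $r_i$.

The zero pattern of $M$ is symmetric. By the Perron–Frobenius theorem, some component $V$ of its graph carries a positive vector $w$ with $\sum_{j\in V}M_{ij}w_j=\rho w_i$ for $i\in V$. Use sweeps with $\Pi=\{\{i,j\}\mid H_{ij}<0\}$, starting from $p^k=(-1)^kw$ on $V$ for $k=-1,0$.

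Suppose that all earlier sweep prices on $V$ satisfy $(-1)^{s}p_j^{s}\ge\theta w_j$, with $\theta>0$. By (8), node $i\in V$ in sweep $k$ then has

$$(-1)^kr_i\ge\rho\theta w_i. \tag{11}$$

Replace the $\nu$th computation in $V$, $\nu=1,2,\dots$, by enough consecutive computations to achieve (10) with $\sigma=(-1)^k$ and $\eta=2^{-\nu-1}w_i$. Induction gives $(-1)^kp_i^k\ge w_i/2$ for all $k$ and all $i\in V$. This contradicts validity.

For the ARM, $p_i^k=r_i$. Then (11) gives by induction $(-1)^kp_i^k\ge\rho^{\lceil k/2\rceil}w_i$, so the run is unbounded if $\rho>1$. Q.E.D.

We can now prove the main result.

**Proposition 5:** The following statements about $E$ are equivalent.

(i) Condition (C2) holds.

(ii) For all costs and supplies with $P^*=\{p^*\}$, every run of the ARM converges to $p^*$.

(iii) For all costs and supplies satisfying Assumption 1, every run of the ARM is bounded.

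(iv) There is a valid local rule for $E$.

**Proof:** By Proposition 3, (i) implies (ii) and (iii).

To derive (iv) from (ii), take $F_i(p)=\max R_i(p)$ if the sets $R_i(p)$ are all nonempty and compact, and $F_i=0$ otherwise. This definition involves no supply other than $b_i$. For continuity, put $y_a=\sum_{j\ne i}E_{ja}p_j/E_{ia}$ for the arcs at $i$. Then $\max R_i(p)$ is the largest $x$ with

$$\sum_{a\text{ at }i}E_{ia}h_a\big(E_{ia}(x+y_a)\big)\le b_i.$$

Each summand is nondecreasing in $x+y_a$. Hence changing every $y_a$ by at most $\delta$ changes this largest $x$ by at most $\delta$.

It remains to show that (iii) and (iv) both fail when (C2) fails.

Suppose first that an arc has at least three ends. Scale three of its nonzero entries to 1. Give it the cost $f^2/(2\kappa)$, and give all other arcs the cost $f^2/2$. As $\kappa\to\infty$, the off-diagonal entries of $M$ among these three nodes tend to 1. The spectral radius of this principal submatrix tends to 2, so $\rho>1$ for large $\kappa$. Proposition 4 refutes (iii) and (iv).

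Suppose next that (C1) holds and some cycle of length at least three has gain $-1$. The columns of a cycle with gain different from 1 are linearly independent. Extend them to a basis $J$ of columns, and close all other arcs.

Let $V$ be the node set of the component of $J$ containing the cycle. By independence, this component has at most $|V|$ arcs, so it consists of a spanning tree and one further arc. Thus it has no one-ended arcs and no other cycle. Scale so that the nonzero entries of its columns are $\pm1$.

With the cost $f^2/2$ on $J$, the matrix $H$ is positive definite. The block of $M$ on $V$ has all row sums equal to 1. Hence $\rho\ge1$, and (iv) fails.

With the cost $|f|+f^2/2$ on $J$ and $b=0$, we have $I_a=[-1,1]$ for $a\in J$, and Assumption 1 holds. Let $\Pi$ consist of the pairs joined by the component's arcs of gain 1. Put $p_i^k=(-1)^kk/2$ on $V$ and $p_i^k=0$ elsewhere. By (8), a node adopting its new price sees a tension of magnitude $0$, $\frac12$, or $1$ on each of its arcs in $J$. These prices form an unbounded run of the ARM, so (iii) fails. Q.E.D.

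**Proposition 6:**

a) Condition (C1) holds if and only if, for all data satisfying Assumption 1, every bounded run of the ARM has $\frac12(\liminf p+\limsup p)\in P^*$.

b) Condition (C3) holds if and only if, for all data satisfying Assumption 1, every run of the ARM is bounded and has its limit points in the smallest box containing $P^*$.

**Proof:** In both counterexamples below, $b=0$, and each arc whose cost is not specified has the cost $\kappa|f|+f^2/2$. We take $\kappa$ so large that $h_a(e_a\cdot p)=0$ on $[-1,1]^n$ for these arcs. In both cases $q$ is coercive, so Assumption 1 holds.

a) Sufficiency is Proposition 1a). For necessity, suppose that a column $e$ has the entry 1 in rows 1, 2, and 3, after scaling. Give it the cost $f+f^2/2$. On $[-1,1]^n$ we have $\nabla q(p)=(e\cdot p-1)e$.

Proceed in rounds, with all computations of a round preceding its transmissions. Nodes 1, 2, and 3 initially store the zero vector, and the other nodes store $(1,0,\dots,0)$. Transmissions between neighbors occur after every round, with these exceptions:

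- Each of the nodes 1, 2, 3 hears its cyclic predecessor only after even rounds.
- Every other node hears node 1 only after odd rounds, and nodes 2 and 3 only after even rounds.

Then $p_1=p_2=p_3$ equals 1 in odd rounds and 0 in even rounds, while all other prices may remain zero. The midpoint $c$ has $e\cdot c=3/2$, so it is not optimal.

b) The stated property implies (iii) of Proposition 5, and hence (C1). Suppose that there is a cycle of negative gain on the nodes $1,\dots,r$, with $r\ge3$. Scale its tensions to

$$p_1-p_2,\ \dots,\ p_{r-1}-p_r,\ \ p_r+\gamma p_1,\qquad\gamma>0.$$

Give the first $r-1$ arcs the cost $f^2/2$, and the last the cost $|1-\gamma|\,|f|+f^2/2$. By (3), every optimal vector satisfies

$$|p_1|\le\frac{|1-\gamma|}{1+\gamma}<1.$$

Take $\Pi=\{\{i,i+1\}\mid i<r\}$, which does not contain $\{1,r\}$. Put $p_i^k=(-1)^k$ on the cycle and $p_i^k=0$ elsewhere. By (8), the tensions seen are zero on the first $r-1$ arcs and $\pm(1-\gamma)$ on the last. This is a run of the ARM with $\limsup p_1=1$, so the property fails.

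Conversely, let (C3) hold. Runs are bounded by Proposition 3. Call a pair of neighbors *mixed* if it is joined by arcs with gains of both signs. A mixed pair is a bridge of the simple graph of neighbors, since otherwise one of its arcs would complete a negative cycle of length at least three.

Deleting the mixed pairs leaves components, which we call *clusters*. The mixed pairs join the clusters into a forest. All cycles within a cluster have positive gain, so after changing signs of rows we may assume that all gains within clusters are positive.

Let $l,u$ be the lower and upper limits of a run. Any value of $p_i$ in $[l_i,u_i]$ can be extended in two ways, while respecting these bounds and the relevant conditions in (3).

- It extends to the cluster of $i$. By Proposition 1b), both $l$ and $u$ satisfy the conditions of all arcs within the cluster, and so does any convex combination of them.
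- It extends across a mixed pair $\{i,j\}$. Use the appropriate convex combination of the points $x^{(i,+)}$ and $x^{(i,-)}$ of Proposition 1c).

Apply these extensions along the forest, starting arbitrarily in the trees that do not contain $i$. We obtain an element of $P^*$ with the prescribed $i$th coordinate. Hence $[l_i,u_i]$ lies in the $i$th projection of $P^*$, for every $i$. Q.E.D.

Conditions (C1) and (C3) are easy to test, and so is the criterion of Proposition 3 once the tight arcs are known. Condition (C2) is different.

**Proposition 7:** Deciding whether a rational matrix of full row rank has the properties of Proposition 5 is coNP-complete. This remains true for matrices that satisfy (C1), have entries in $\{0,1,2,-2\}$, and have only one arc of negative gain.

**Proof:** An offending column or cycle certifies that (C2) fails, so the problem is in coNP.

For hardness we use the NP-complete problem of deciding whether a directed graph with $\nu\ge3$ nodes has a Hamiltonian path from $s$ to $t$ [18]. Represent each arc by a column with 1 at its tail and $-2$ at its head, so that its forward gain is 2. Add a directed path of $\nu-1$ such arcs from $s$ to $t$ through new nodes, and change $-2$ to $2$ in one of them. Add all unit columns, which ensures full row rank and creates no cycle.

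A cycle of negative gain consists of the entire new path and a simple path from $s$ to $t$ in the original graph, with directions ignored. If the latter path has $\alpha$ forward and $\beta$ backward arcs, the cycle has gain $-2^{\alpha-\beta-(\nu-1)}$. Since $\alpha+\beta\le\nu-1$, this equals $-1$ exactly when $\alpha=\nu-1$ and $\beta=0$. So (C2) fails if and only if the Hamiltonian path exists. Q.E.D.

**Example:** For $\gamma>0$, take three nodes and three arcs with tensions

$$p_1-\gamma p_2,\qquad p_2-\gamma p_3,\qquad p_3+\gamma p_1.$$

The matrix is nonsingular, and its cycle has gain $-\gamma^3$. For every $\gamma\ne1$, the ARM converges whenever the optimal prices are unique. For $\gamma=1$, no local rule is valid. The box property of Proposition 6b) fails for every $\gamma$.

Now let $\gamma=2$ and $b=0$, and give each arc the cost $f^2/2+\max\{0,f-1\}$. Then $P^*=\{0\}$, and $h_a=1$ on $[1,2]$. Placing the third, first, or second tension in the interior of this interval, we find nonempty open sets on which, respectively,

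$$R_1(p)=2p_2-2,\qquad R_2(p)=2p_3+3,\qquad R_3(p)=3-2p_1.$$

The product of the three slopes is negative, so no change of signs makes the relaxation mapping monotone. Nonexpansiveness in a maximum norm with weights $w>0$ would require $w_1\ge2w_2\ge4w_3\ge8w_1$, which is impossible. Nevertheless, by Proposition 5, every run converges to the optimum.

## References

[1] Bertsekas, D. P., and El Baz, D., "Distributed Asynchronous Relaxation Methods for Convex Network Flow Problems", SIAM J. Control and Optimization, Vol. 25, 1987, pp. 74–85.

[2] Rockafellar, R. T., Convex Analysis, Princeton Univ. Press, 1970.

[3] Rockafellar, R. T., Network Flows and Monotropic Optimization, Wiley, 1984.

[4] Tseng, P., "Relaxation Methods for Monotropic Programming Problems", Ph.D. Thesis, MIT, 1986 (as reported in [1]).

[5] Bertsekas, D. P., and Tsitsiklis, J. N., Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

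[6] Frommer, A., "Generalized Nonlinear Diagonal Dominance and Applications to Asynchronous Iterative Methods", J. Comput. Appl. Math., Vol. 38, 1991, pp. 105–124.

[7] Frommer, A., and Szyld, D. B., "On Asynchronous Iterations", J. Comput. Appl. Math., Vol. 123, 2000, pp. 201–216.

[8] Moallemi, C. C., and Van Roy, B., "Convergence of the Min-Sum Algorithm for Convex Optimization", arXiv:0705.4253, 2007.

[9] Hendrickson, K., and Hale, M., "Totally Asynchronous Primal-Dual Convex Optimization in Blocks", arXiv:2107.10338, 2021.

[10] Tseng, P., Bertsekas, D. P., and Tsitsiklis, J. N., "Partially Asynchronous, Parallel Algorithms for Network Flow and Other Problems", SIAM J. Control and Optimization, Vol. 28, 1990, pp. 678–710.

[11] Chazan, D., and Miranker, W., "Chaotic Relaxation", Linear Algebra Appl., Vol. 2, 1969, pp. 199–222.

[12] Su, Y., Bhaya, A., Kaszkurewicz, E., and Kozyakin, V. S., "Further Results on Convergence of Asynchronous Linear Iterations", Linear Algebra Appl., Vol. 281, 1998, pp. 11–24.

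[13] Boman, E. G., Chen, D., Parekh, O., and Toledo, S., "On Factor Width and Symmetric H-Matrices", Linear Algebra Appl., Vol. 405, 2005, pp. 239–248.

[14] Ruozzi, N., and Tatikonda, S., "Message-Passing Algorithms for Quadratic Minimization", arXiv:1212.0171, 2012.

[15] Hochbaum, D. S., Megiddo, N., Naor, J., and Tamir, A., "Tight Bounds and 2-Approximation Algorithms for Integer Programs with Two Variables per Inequality", Math. Programming, Vol. 62, 1993, pp. 69–83.

[16] Aspvall, B., Plass, M. F., and Tarjan, R. E., "A Linear-Time Algorithm for Testing the Truth of Certain Quantified Boolean Formulas", Information Processing Letters, Vol. 8, 1979, pp. 121–123.

[17] Hart, S., and Mas-Colell, A., "Uncoupled Dynamics Do Not Lead to Nash Equilibrium", American Economic Review, Vol. 93, 2003, pp. 1830–1836.

[18] Garey, M. R., and Johnson, D. S., Computers and Intractability, Freeman, 1979.
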